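\documentclass[11pt,reqno]{amsart}

\usepackage[left=1in, right=1in, top=1.3in, bottom=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\hypersetup{colorlinks=true, linkcolor=black, citecolor=black, urlcolor=black}

\begin{document}

\title[Spectral radii of sparse random matrices: a short proof]{Spectral radii of sparse non-Hermitian random matrices with mean degree below one: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be the adjacency matrix of a random digraph with $n$ vertices and edge probability $d/n$, where $0<d<1$ is fixed, weighted by i.i.d.\ variables from a fixed law with no atom at $0$. We give a short, self-contained proof of Han's theorem that the spectral radius of $Z$ vanishes with a limiting probability in $(0,1)$ and is otherwise of order one in probability. No moment assumption is needed. The limiting probability is $(1-d)e^{d+d^2/2}$, as stated by Han, when loops and $2$-cycles are both excluded. It must be replaced by $(1-d)e^{d}$ when only loops are excluded, and by $1-d$ when all entries are i.i.d. One argument covers the three cases and also gives the limiting law of the spectral radius.
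\end{abstract}

\maketitle

\section{Introduction}

The spectral radius of a dense matrix with i.i.d.\ centered entries of unit variance is asymptotic in probability to $\sqrt n$ \cite{bcg22}, and upper bounds for sparse matrices were obtained in \cite{bbk20}. When the mean number of nonzero entries in a row is a constant $d<1$, the spectral radius is instead governed by a few cycles of the underlying digraph, and it stays random in the limit. For unweighted Bernoulli matrices, Coste \cite[Theorem 2.6]{c21} described the nonzero eigenvalues in this regime by proving convergence of $\det (I-zX)$ as a random analytic function. Neri and Metz \cite{nm20} discuss the effect of short cycles on the leading eigenvalue, with and without weights, in the physics literature.

For general weights, Han \cite[Theorems 1.2, 1.3 and Corollary 1.4]{h24} showed that the spectral radius is either zero or of order one. That proof quotes \L uczak's description of the strongly connected components \cite{l90} and the asymptotic probability of acyclicity from \cite{rrw20}. It then estimates very high powers of the matrix, using operator norm bounds and a quantitative Gelfand formula \cite{k09}.

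We give a proof that needs none of these results. Its one combinatorial estimate says that adding a prescribed cycle to the digraph is unlikely to create any further cycle. This shows that the cycles are disjoint, so that the characteristic polynomial factors over them. It also gives a differential inequality from which the probability of acyclicity is read off.

Throughout, $n\geq 2$ and $p=d/n$, with $0<d<1$ fixed. We treat three conventions for the random digraph $G$ on $[n]=\{1,\dots ,n\}$, indexed by the shortest permitted cycle length $\ell$.
\begin{itemize}
\item[$\ell=1$:] Each of the $n^2$ edges $ij$, loops included, is present independently with probability $p$.
\item[$\ell=2$:] The same, but without loops.
\item[$\ell=3$:] There are no loops. Independently for each pair $i<j$, the digraph has only $ij$, only $ji$, or neither, with probabilities $p$, $p$ and $1-2p$.
\end{itemize}
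Let $X$ be the adjacency matrix of $G$. Let $Y$ be independent of $X$, with entries that are i.i.d.\ copies of a complex random variable $\xi$. We assume only that the law of $\xi$ does not depend on $n$ and that $\PP (\xi =0)=0$. Put $Z_{ij}=X_{ij}Y_{ij}$, and let $\rho (Z)$ be the spectral radius of $Z$. These assumptions are in force in every statement below, and $\ell\in\{1,2,3\}$ is arbitrary.

\begin{definition}
Nonnegative random variables $R_n$ are $O_{\mathsf p}(1)$ if $\PP (R_n\leq \phi (n))\to 1$ whenever $\phi (n)\to\infty$. They are $\Theta_{\mathsf p}(1)$ if $\PP (1/\phi (n)\leq R_n\leq \phi (n))\to 1$ whenever $\phi (n)\to\infty$.
\end{definition}

The upper and lower bounds on $\rho (Z)$ come from a single inequality. Its error term is
\[
\varepsilon_n:=\frac{d^2}{(1-d)^3\,n}.
\]

\begin{theorem}\label{bounds}
For every $t\geq 1$,
\[
\PP \bigl( G\text{ has a cycle and }\rho (Z)\notin [1/t,t]\bigr)
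\leq \frac{d}{1-d}\,\PP \bigl( |\xi |\notin [1/t,t]\bigr)+\varepsilon_n .
\]
\end{theorem}

The next statement concerns the remaining event. Its limits are known \cite{c21,rrw20,dprrw20}, but the main result depends on them, so we prove them too.

\begin{theorem}\label{acyclic}
If $G$ is acyclic, then $\rho (Z)=0$. As $n\to\infty$, the probability that $G$ is acyclic tends to
\[
a_\ell :=\exp \Bigl( -\sum_{k\geq \ell}\frac{d^k}{k}\Bigr)
=\begin{cases}
1-d, & \ell =1,\\
(1-d)e^{d}, & \ell =2,\\
(1-d)e^{d+d^2/2}, & \ell =3.
\end{cases}
\]
\end{theorem}

Together these give the main result.

\begin{corollary}\label{main}
We have $\PP (\rho (Z)=0)\to a_\ell$ and $\rho (Z)=O_{\mathsf p}(1)$. Conditioned on $G$ having a cycle, or on $\rho (Z)\neq 0$, we have $\rho (Z)=\Theta_{\mathsf p}(1)$.
\end{corollary}

\begin{remark}
The matrix in \cite{h24} is defined with i.i.d.\ entries, which is the case $\ell =1$. The constant $(1-d)e^{d+d^2/2}$ stated there is taken from \cite{rrw20}, whose model is $\ell =3$. Loops and $2$-cycles each occur with probability bounded away from zero when they are permitted, so the models cannot be interchanged. For i.i.d.\ entries the printed constant is incorrect and must be replaced by $1-d$, in agreement with \cite{c21}. Corollary \ref{main} contains the corrected statement for $\ell=1$ and the statement with the printed constant for $\ell =3$. In both cases it dispenses with the moment assumptions of \cite{h24}.
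\end{remark}

\subsection{The limiting law}

The same argument identifies the limit in distribution. This is not needed for Corollary \ref{main}.

\begin{theorem}\label{law}
Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For every $t\geq 0$,
\[
\lim_{n\to\infty}\PP (\rho (Z)\leq t)=\exp \Bigl( -\sum_{k\geq \ell}\frac{d^k}{k}\,\PP \bigl( |\xi_1\cdots \xi_k|>t^k\bigr) \Bigr).
\]
\end{theorem}

\begin{remark}
The individual tools used here are classical. The expansion of a determinant over cycles can be found in \cite{ha62,z85}, and the product \eqref{product} below is a weighted, finite-$n$ counterpart of Coste's limiting function \cite{c21}. Excluding intersecting cycles by a first moment bound is standard; compare \cite{l90}. Planting a cycle is the usual coupling of the Stein--Chen method \cite{bhj92}, and differentiating a transform of a subgraph count is the device behind Janson's inequality \cite{j90}. Our contribution is to derive the whole of Han's theorem from one estimate, Lemma \ref{plant}. The argument does not apply when $d\geq 1$; see \cite{c21,cz26} for unweighted matrices in that range.
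\end{remark}

\subsection{Notations}

Walks and cycles are directed. A \emph{cycle} of length $k\geq 1$ is a set of edges $C=\{v_1v_2,\dots ,v_kv_1\}$ with $v_1,\dots ,v_k$ distinct, so a loop is a cycle of length $1$. We write $|C|=k$ and $V(C)=\{v_1,\dots ,v_k\}$. Two cycles \emph{meet} if they share a vertex. The set of all cycles on $[n]$ of length at least $\ell$ is denoted by $\cC$. It contains every cycle that can occur in $G$.

\subsection{Organization of paper}

Section 2 proves two lemmas, one on the spectrum and one on the digraph. Section 3 deduces Theorems \ref{bounds} and \ref{acyclic} and Corollary \ref{main}. Theorem \ref{law} is proved in Section 4.

\section{Backgrounds}

\subsection{The spectrum when the cycles are disjoint}

For $C\in \cC$ put $w(C)=\prod_{e\in C}Y_e$.

\begin{lemma}\label{spectrum}
If no two cycles of $G$ meet, then
\[
\rho (Z)=\max_{C\subset G}|w(C)|^{1/|C|},
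\]
where the maximum runs over the cycles of $G$ and is $0$ if there are none.
\end{lemma}

\begin{proof}
Expand $\det (I-zZ)$ into principal minors, and each minor into permutations. A cyclic permutation of length $k$ has sign $(-1)^{k-1}$, so
\[
\det (I-zZ)=\sum_{\mathcal F}\prod_{C\in \mathcal F}\bigl( -w(C)z^{|C|}\bigr),
\]
where $\mathcal F$ runs over the families of vertex-disjoint cycles of $G$, including the empty family. By hypothesis every family of cycles of $G$ is of this kind. Hence
\begin{equation}\label{product}
\det (I-zZ)=\prod_{C\subset G}\bigl( 1-w(C)z^{|C|}\bigr).
\end{equation}
The nonzero eigenvalues of $Z$ are the reciprocals of the roots of this polynomial.
\end{proof}

\subsection{Planting a cycle}

In each of the three models, $m$ distinct edges are all present with probability at most $p^m$, and $\PP (C\subset G)=p^{|C|}$ for $C\in \cC$. For each $k\geq \ell$,
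\begin{equation}\label{count}
\sum_{C\in \cC,\ |C|=k}p^{|C|}=\frac{n(n-1)\cdots (n-k+1)}{n^k}\cdot \frac{d^k}{k}.
\end{equation}
This is at most $d^k/k$, and it tends to $d^k/k$ as $n\to\infty$.

For $C\in \cC$, let $G_C$ be obtained from $G$ by adding the edges of $C$ and, if $\ell =3$, deleting their reversals. By independence, $G_C$ has the law of $G$ conditioned on $C\subset G$. Let $B_C$ be the event that $G$ contains a walk of positive length that starts and ends in $V(C)$.

\begin{lemma}\label{plant}
\leavevmode
\begin{enumerate}
\item Outside $B_C$, the cycles of $G_C$ are those of $G$ together with the new cycle $C$, which meets none of them.
\item We have $\sum_{C\in \cC}p^{|C|}\,\PP (B_C)\leq \varepsilon_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Outside $B_C$, no edge of $G$ has both ends in $V(C)$. Thus $C\not\subset G$ and $G_C=G\cup C$. Suppose that a cycle $D\neq C$ of $G_C$ meets $C$, and cut $D$ into walks at its visits to $V(C)$. Any edge of $C$ on $D$ forms a piece by itself. Since $D\not\subset C$, some piece therefore has no edge of $C$. This piece lies in $G$, contradicting that $B_C$ fails. So every cycle of $G_C$ other than $C$ avoids $V(C)$, and hence is a cycle of $G$.

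(2) A shortest walk witnessing $B_C$ repeats no edge. There are at most $|C|^2n^{m-1}$ candidates for such a walk with $m$ edges, so
\[
\PP (B_C)\leq |C|^2\sum_{m\geq 1}n^{m-1}p^m=\frac{|C|^2p}{1-d}.
\]
By \eqref{count}, the sum in (2) is at most $\frac{p}{1-d}\sum_{k\geq 1}kd^k=\varepsilon_n$.
\end{proof}

\section{Proof of Theorems \ref{bounds} and \ref{acyclic}}

\subsection{Proof of Theorem \ref{bounds}}

By a union bound and Lemma \ref{plant},
\begin{equation}\label{disjoint}
\PP (\text{two cycles of $G$ meet})\leq \sum_{C\in \cC}p^{|C|}\,\PP (C\text{ meets another cycle of }G_C)\leq \varepsilon_n .
\end{equation}
By the independence of $G$ and $Y$ and by \eqref{count}, the probability that some edge $e$ on a cycle of $G$ has $|Y_e|\notin [1/t,t]$ is at most
\[
\sum_{C\in \cC}|C|\,p^{|C|}\,\PP \bigl( |\xi |\notin [1/t,t]\bigr)\leq \frac{d}{1-d}\,\PP \bigl( |\xi |\notin [1/t,t]\bigr).
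\]
If neither event occurs and $G$ has a cycle, then by Lemma \ref{spectrum}, $\rho (Z)$ is a geometric mean of numbers in $[1/t,t]$. It therefore lies in $[1/t,t]$. \qed

\subsection{Proof of Theorem \ref{acyclic}}

The first assertion is contained in Lemma \ref{spectrum}. For the second, let $N(H)$ be the number of cycles of a digraph $H$, and put
\[
f(s)=\EE\, s^{N(G)},\qquad \lambda_n=\sum_{C\in \cC}p^{|C|}.
\]
Then $f$ is a polynomial with $f(0)=\PP (G\text{ is acyclic})$ and $f(1)=1$. Writing $N(G)=\sum_{C\in\cC} \mathbf 1_{\{C\subset G\}}$, we get for $0<s\leq 1$
\[
f'(s)=\EE \bigl[ N(G)s^{N(G)-1}\bigr] =\sum_{C\in \cC}p^{|C|}\,\EE\, s^{N(G_C)-1}.
\]
The variables $s^{N(G_C)-1}$ and $s^{N(G)}$ lie in $[0,1]$, and they agree outside $B_C$ by Lemma \ref{plant}(1). Lemma \ref{plant}(2) now gives $|f'(s)-\lambda_nf(s)|\leq \varepsilon_n$. Consequently
\[
\bigl| e^{-\lambda_n}-f(0)\bigr| =\Bigl| \int_0^1e^{-\lambda_ns}\bigl( f'(s)-\lambda_nf(s)\bigr)\, \mathrm{d}s\Bigr| \leq \varepsilon_n .
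\]
By \eqref{count} and dominated convergence, $\lambda_n\to \sum_{k\geq \ell}d^k/k$, so $f(0)\to a_\ell$. The three explicit values follow from $\sum_{k\geq 1}d^k/k=-\log (1-d)$. \qed

\subsection{Proof of Corollary \ref{main}}

Let $\phi (n)\to\infty$. Since $0<|\xi |<\infty$ almost surely, Theorem \ref{bounds} with $t=\phi (n)$ gives
\begin{equation}\label{final}
\PP \bigl( G\text{ has a cycle and }\rho (Z)\notin [1/\phi (n),\phi (n)]\bigr) \to 0.
\end{equation}
As $\rho (Z)=0$ when $G$ is acyclic, this shows that $\rho (Z)=O_{\mathsf p}(1)$. It also shows that the nested events $\{\rho (Z)\neq 0\}\subset \{G\text{ has a cycle}\}$ differ by an event of probability $o(1)$. By Theorem \ref{acyclic}, both have probability tending to $1-a_\ell >0$. Hence $\PP (\rho (Z)=0)\to a_\ell$, and dividing \eqref{final} by the probability of either event gives the conditional statements. \qed

\section{Proof of Theorem \ref{law}}

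Fix $t\geq 0$ and put $q_k=\PP (|\xi_1\cdots \xi_k|>t^k)$. Define
\[
g(s)=\EE \prod_{C\subset G}(1-sq_{|C|}),\qquad \mu_n=\sum_{C\in \cC}q_{|C|}\,p^{|C|}.
\]
Given $G$, the weights $w(C)$ of disjoint cycles are independent. Lemma \ref{spectrum} and \eqref{disjoint} therefore give $|\PP (\rho (Z)\leq t)-g(1)|\leq \varepsilon_n$. For $0\leq s\leq 1$,
\[
-g'(s)=\sum_{C\in \cC}q_{|C|}\,p^{|C|}\,\EE \prod_{D\subset G_C,\ D\neq C}(1-sq_{|D|}).
\]
The last product lies in $[0,1]$, and outside $B_C$ it equals the product defining $g(s)$. Thus $|g'(s)+\mu_ng(s)|\leq \varepsilon_n$ by Lemma \ref{plant}. Since $g(0)=1$,
\[
\bigl| g(1)-e^{-\mu_n}\bigr| =\Bigl| \int_0^1e^{-\mu_n(1-s)}\bigl( g'(s)+\mu_ng(s)\bigr)\, \mathrm{d}s\Bigr| \leq \varepsilon_n .
\]
Finally, $\mu_n\to \sum_{k\geq \ell}q_kd^k/k$ by \eqref{count} and dominated convergence. \qed

\end{document}
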